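\documentclass{article}
\usepackage[margin=1.18in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\Sph}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ns}{\mathcal N}
\newcommand{\Hs}{\mathcal H}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\dd}{\,\mathrm d}

\title{Intersections of Isotropic and Deformed Native Spaces on the Sphere:
Rigidity and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which functions belong to the native spaces of both an
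isotropic kernel on $\Sph^2$ and its normalized axial deformation of strength
$\beta\ne1$. We consider continuous kernels whose spectral coefficients
$\kappa_\ell$ are all positive. There is a sharp threshold at
$q_\beta=|1-\sqrt\beta|/(1+\sqrt\beta)$. If $\kappa_\ell^{1/\ell}$ has a limit
above $q_\beta$, the common functions are dense in $C(\Sph^2)$. If the limit is
below $q_\beta$, they are constant. If
$\kappa_\ell\asymp\ell^\alpha q_\beta^\ell$, they form an explicit
finite-dimensional space of polynomials composed with half of the deformation.
These results follow from an uncertainty principle of Hardy type. We also show
that the two spaces coincide exactly when the even and the odd coefficients
each satisfy a doubling condition, and we give the corresponding criterion for
every smooth diffeomorphism of $\Sph^2$. As an application, below the threshold
an isotropic Gaussian field and an independent deformed copy can be recovered
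from their sum, up to an additive constant.
\end{abstract}

\section{Introduction}

The native space of a positive definite kernel is the class of functions for
which the standard interpolation error estimates hold \cite{Wendland}. For an
isotropic kernel on the sphere, it is determined by the coefficients
$\kappa_\ell$ in Schoenberg's expansion \cite{Schoenberg}. Models without
isotropy are often obtained by deforming the domain
\cite{SampsonGuttorp,Porcu}, and a deformation may change the native space.

J\"ager and Stallbauer \cite{JS} study the map $T_\beta$ that multiplies one
coordinate by $\beta$ and projects back to $\Sph^2$. They prove that the
deformed kernel $K_\beta$ has the same native space as the isotropic kernel $K$
whenever that space is a Sobolev space. They also show that a deformed
spherical harmonic has geometrically decaying coefficients, with asymptotic
rate at most $r_\beta=(|1-\beta|/(1+\beta))^{1/2}$. The first result does not
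cover the Gaussian kernel, for which their experiments show the largest
difference between the two models. This leads to our question: \emph{what do
the native spaces of $K$ and $K_\beta$ have in common?}

For analytic kernels, the answer comes from a converse of the decay estimate.
We prove that spherical polynomials are the only continuous functions that
achieve the rate $r_\beta$, up to a power of the degree, under both one
stretching and one compression. The model for this statement, and for the use
of Liouville's theorem in its proof, is Hardy's theorem on a function and its
Fourier transform \cite{Hardy}; see also \cite{BDJ}. Uncertainty principles of
Heisenberg type on the sphere, such as \cite{DaiXu}, compare localization in
space and in frequency, whereas ours compares two harmonic expansions. It
gives the exact geometric decay rate of $\kappa_\ell$ at which the intersection
of the native spaces drops from a dense space to the constants. It also
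identifies the intersection at the critical rate.

We further determine when nothing is lost. The closest earlier result is due to
Lef\`evre, Li, Queff\'elec and Rodr\'iguez-Piazza \cite{LLQR}: the disc
automorphisms act boundedly on a weighted Hardy space exactly when the weight is
slowly oscillating. Weights of this kind also describe the Hilbert
interpolation spaces between Sobolev spaces \cite{MM}, so their sufficiency is
essentially known. In the opposite direction, only affine maps preserve the
native spaces of the Gaussian and of a class of other entire kernels on $\R^d$
\cite{IIS}; see \cite{Colbrook} for a recent account. Our criterion is necessary
and sufficient for each single smooth diffeomorphism of $\Sph^2$. It applies to
every continuous isotropic kernel with positive coefficients, and it needs
neither analyticity of the kernel nor monotonicity of the coefficients.

Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:pullbacks}, we
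prove the criterion for general diffeomorphisms. Section~\ref{sec:axial} turns
to $T_\beta$ and contains the uncertainty principle and the threshold, whose
proofs do not depend on Section~\ref{sec:pullbacks}. Section~\ref{sec:examples}
treats specific kernels and the separation of random fields. Two technical
estimates are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

We collect here the facts about harmonics, native spaces and the deformation
that are used later. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two
positive constants for all large $n$ under consideration.

\subsection{Spherical harmonics}

Let $\omega(\theta,\lambda)=(\sin\theta\cos\lambda,\sin\theta\sin\lambda,
\cos\theta)$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer
to $L^2(\Sph^2)$ with surface measure. An orthonormal basis is
\[
 Y_{\ell m}(\omega(\theta,\lambda))
 =N_{\ell\mu}P_\ell^\mu(\cos\theta)e^{im\lambda},\qquad
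 N_{\ell\mu}^2=\frac{2\ell+1}{4\pi}\frac{(\ell-\mu)!}{(\ell+\mu)!},\qquad
 \mu=|m|\le\ell .
\]
The harmonics of degree $\ell$ span the eigenspace $\Hs_\ell$ of $-\Delta$ with
eigenvalue $\Lambda_\ell=\ell(\ell+1)$. They have parity $(-1)^\ell$ under
$s\mapsto-s$. Let $\Pi_\ell$ be the orthogonal projection onto $\Hs_\ell$, and
set $\Pi_E=\sum_{\ell\in E}\Pi_\ell$. The integral kernel of $\Pi_\ell$ is
$\frac{2\ell+1}{4\pi}P_\ell(s\cdot s')$, so
\begin{equation}\label{eq:sup}
 \|\Pi_\ell f\|_\infty\le(2\ell+1)^{1/2}\|\Pi_\ell f\|.
\end{equation}
A spherical polynomial of degree at most $N$ is an element of
$\Hs_0\oplus\dots\oplus\Hs_N$.

\subsection{Isotropic kernels and native spaces}

We call a kernel \emph{admissible} if it has the form
\[
 K(s,s')=\sum_{\ell\ge0}\kappa_\ell\frac{2\ell+1}{4\pi}P_\ell(s\cdot s'),
 \qquad \kappa_\ell>0,\qquad \sum_{\ell\ge0}(2\ell+1)\kappa_\ell<\infty .
\]
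Its native space $\Ns(K)$ consists of the continuous functions with
\[
 \|f\|_{\Ns(K)}^2=\sum_{\ell\ge0}\kappa_\ell^{-1}\|\Pi_\ell f\|^2<\infty .
\]
For a diffeomorphism $\Phi$ of $\Sph^2$, let
$K_\Phi(s,s')=K(\Phi(s),\Phi(s'))$ and $C_\Phi f=f\circ\Phi$. Then
$\Ns(K_\Phi)=C_\Phi\Ns(K)$; see \cite[Corollary~3.2]{JS}. By the closed graph
theorem, $\Ns(K_\Phi)=\Ns(K)$ holds exactly when $C_\Phi$ and $C_{\Phi^{-1}}$
are bounded on $\Ns(K)$. The two norms are then equivalent. This is always the
case if $\Phi$ is an isometry.

\begin{definition}[Doubling conditions]
Let $d\in\{1,2\}$. The kernel $K$ satisfies $(\mathrm D_d)$ if there is a
constant $C$ such that
\[
 C^{-1}\le\kappa_n/\kappa_\ell\le C
 \qquad\text{whenever }\ell\le n\le2\ell\text{ and }n\equiv\ell\pmod d .
\]
\end{definition}

Condition $(\mathrm D_1)$ is the slow oscillation of \cite{LLQR}. Condition
$(\mathrm D_2)$ imposes it on the even and the odd degrees separately.

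\subsection{The axial deformation}

As in \cite{JS}, for $\beta>0$ we set
\[
 A_\beta=\diag(1,1,\beta),\quad T_\beta(s)=\frac{A_\beta s}{|A_\beta s|},\quad
 L_\beta=\max\{\beta,\beta^{-1}\},\quad
 r_\beta=\Bigl(\frac{L_\beta-1}{L_\beta+1}\Bigr)^{1/2},
\]
and $K_\beta=K_{T_\beta}$. We have $T_\beta\circ T_\gamma=T_{\beta\gamma}$ and
$T_\beta(-s)=-T_\beta(s)$. Since $T_\gamma$ preserves longitudes,
\begin{equation}\label{eq:B}
 Y_{km}\circ T_\gamma=\sum_{n\ge|m|}B_n^{(k,m)}(\gamma)\,Y_{nm},
\end{equation}
and the connection coefficients $B_n^{(k,m)}(\gamma)$ vanish if $n-k$ is odd.

For fixed $\lambda$, the curve $\theta\mapsto\omega(\theta,\lambda)$,
$\theta\in\R$, is a great circle through the poles. On this circle,
$T_\gamma(\omega(\theta,\lambda))=\omega(\Theta(\theta),\lambda)$, where
\begin{equation}\label{eq:Theta}
 e^{i\Theta(\theta)}
 =\frac{\gamma\cos\theta+i\sin\theta}{|\gamma\cos\theta+i\sin\theta|}
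 =e^{i\theta}\,\frac{(1+ae^{-2i\theta})^{1/2}}{(1+ae^{2i\theta})^{1/2}},
 \qquad a=\frac{\gamma-1}{\gamma+1}.
\end{equation}
Note that $|a|=r_\gamma^2$, and that the sign of $a$ distinguishes stretching
from compression.

\section{Pullbacks that preserve the native space}
\label{sec:pullbacks}

In this section, we decide when a general diffeomorphism leaves the native
space unchanged. We first state the criterion and prove its sufficiency. For
necessity, we compare neighbouring degrees and then distant degrees.

\subsection{The criterion}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $K$ be admissible, and let $\Phi$ be a $C^\infty$-diffeomorphism of
$\Sph^2$ that is not an isometry. Set $d=2$ if $\Phi(-s)=-\Phi(s)$ for all $s$,
and $d=1$ otherwise. Then $\Ns(K_\Phi)=\Ns(K)$ if and only if $K$ satisfies
$(\mathrm D_d)$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
Let $I_0=\{0,1\}$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge1$. The operator
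$C_\Phi$ is bounded on every Sobolev space $H^\tau$, $\tau\ge0$
\cite[Proposition~3.5]{JS}. So is its $L^2$-adjoint, which is $C_{\Phi^{-1}}$
followed by multiplication with a smooth function. Hence
\[
 \|\Pi_{I_i}C_\Phi\Pi_{I_j}f\|\le C_\tau2^{-\tau|i-j|}\|\Pi_{I_j}f\|.
\]
Under $(\mathrm D_1)$, the coefficients on $I_j$ are uniformly comparable to a
number $\varkappa_j$, and $\varkappa_j/\varkappa_i\le4^{b|i-j|}$ for some
$b\ge0$. Taking $\tau=b+1$ gives
\[
 \varkappa_i^{-1/2}\|\Pi_{I_i}C_\Phi f\|
 \le C\sum_j2^{-|i-j|}\varkappa_j^{-1/2}\|\Pi_{I_j}f\|.
\]
By Young's inequality, $C_\Phi$ is bounded on $\Ns(K)$. If $d=2$, then $C_\Phi$
preserves parity, and we apply this argument to even and odd functions
separately. The same reasoning applies to $\Phi^{-1}$.
\end{proof}

For the rest of the section, assume that $\Ns(K_\Phi)=\Ns(K)$. Let $R_t$ be the
rotation by the angle $t$ about some axis, and set
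\[
 \Psi_t=\Phi^{-1}\circ R_t\circ\Phi,\qquad U_tf=f\circ\Psi_t .
\]
Let $V$ be the vector field that generates $\Psi_t$, and let $J_t$ be the
Jacobian of $\Psi_t$. In $L^2$, we have $U_{-t}^*=J_tU_t$.

For at least one axis, $V$ is not a Killing field. Otherwise every
$\Phi^{-1}R\Phi$ with $R\in\SO(3)$ would be an isometry. The pullback of the
round metric by $\Phi^{-1}$ would then be rotation invariant with area $4\pi$.
It would thus be the round metric, contrary to the assumption on $\Phi$.

Since rotations are isometries of $\Ns(K)$, the norms of all $U_t$ on $\Ns(K)$
are bounded by one constant $M$. For $f\in\Hs_\ell$ with $\|f\|=1$, this gives
\begin{equation}\label{eq:two}
 \sum_n\frac{\kappa_\ell}{\kappa_n}\|\Pi_nU_tf\|^2\le M^2,\qquad
 \sum_n\frac{\kappa_n}{\kappa_\ell}\|\Pi_nU_t^*f\|^2\le M^2 .
\end{equation}
The second bound follows by duality from
$|\langle U_tg,f\rangle|\le\kappa_\ell^{1/2}M\|g\|_{\Ns(K)}$. We test these
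bounds on
\[
 f_\ell(s)=c_\ell(s_1+is_2)^\ell\in\Hs_\ell,\qquad c_\ell>0,\quad\|f_\ell\|=1 .
\]
As $\ell\to\infty$, we have $c_{\ell+1}/c_\ell\to1$, and the measure with
density $|f_\ell|^2$ converges weakly to the uniform distribution on the
equator.

\subsection{Neighbouring degrees}

\begin{lemma}\label{lem:near}
We have $\kappa_{\ell+d}\asymp\kappa_\ell$.
\end{lemma}

\begin{proof}
The integers $j$ with $\kappa_{\ell+j}\asymp\kappa_\ell$ form a group $p\Z$,
where $p\ge0$. We must show that $d\in p\Z$.

Let $c(\lambda)=(\cos\lambda,\sin\lambda,0)$,
$v(\lambda)=V(c(\lambda))\cdot c'(\lambda)$ and $z=s_1+is_2$. Fix $\tau\in\R$
and $j\in\Z$. Uniformly on the band $|s_3|\le1/2$,
\[
 \frac{U_{\tau/\ell}f_\ell}{f_\ell}
 =\Bigl(\frac{z\circ\Psi_{\tau/\ell}}{z}\Bigr)^{\ell}
 \to\exp\Bigl(\tau\frac{V_1+iV_2}{z}\Bigr),\qquad
 \frac{f_{\ell+j}}{f_\ell}\to z^j .
\]
On the equator, $(V_1+iV_2)/z=iv$. Outside the band, $f_{\ell+j}$ tends to zero
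in $L^2$. Therefore
\[
 \langle U_{\tau/\ell}f_\ell,f_{\ell+j}\rangle\to
 \frac1{2\pi}\int_0^{2\pi}e^{i\tau v(\lambda)}e^{-ij\lambda}\dd\lambda .
\]
Suppose that $j\ne0$ and that the Fourier coefficient $\widehat v(j)$ is
nonzero. The limit equals $i\tau\widehat v(j)+O(\tau^2)$, so it is nonzero for
some $\tau$. By \eqref{eq:two}, $\kappa_\ell=O(\kappa_{\ell+j})$. Since $v$ is
real, the same holds for $-j$, and hence $j\in p\Z$. By rotating the functions
$f_\ell$, we see that on every great circle the tangential component of $V$
has all its frequencies in $p\Z$.

Define $F(O)=V(Oe_1)\cdot Oe_2$ for $O\in\SO(3)$. Let $X_i$ denote
differentiation along right multiplication by the rotations about $e_i$. We
have just shown that $F$ has only frequencies in $p\Z$ with respect to $X_3$.
Rotation about $e_1$ fixes $Oe_1$, so $X_1^2F=-F$.

Suppose that $p\ge3$. Then $F$ is invariant under right multiplication by the
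rotations about $e_3$ with angle $\alpha\in(2\pi/p)\Z$. Conjugation gives
\[
 (\cos\alpha\,X_1+\sin\alpha\,X_2)^2F=-F
\]
for these angles, and averaging over them gives $(X_1^2+X_2^2)F=-2F$. On
$L^2(\SO(3))$, the joint eigenvalues of $-(X_1^2+X_2^2)$ and $-iX_3$ are
$(n(n+1)-m^2,m)$ with $|m|\le n$. The equation $n(n+1)-m^2=2$ leaves only
$(n,m)=(1,0)$ and $(2,\pm2)$. Since $p$ divides $m$, we obtain $X_3F=0$. The
same conclusion is immediate if $p=0$. But $X_3F(O)=\nabla_\xi V\cdot\xi$ at
the point $Oe_1$, with $\xi=Oe_2$. Thus $V$ would be a Killing field for every
axis, which we have excluded. Hence $p\in\{1,2\}$.

If $p=2$, all tangential components are $\pi$-periodic, so $V(-s)=-V(s)$. Then
every $\Psi_t$ commutes with $s\mapsto-s$, and
$\iota(s)=\Phi(-\Phi^{-1}(s))$ commutes with all rotations. This forces
$\iota(s)=\pm s$. As $\iota$ has no fixed point, $\iota(s)=-s$, which means
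that $d=2$.
\end{proof}

\subsection{Distant degrees}

We next show that the flow spreads one degree over many degrees. Averaging over
a parameter, and using an operator together with its adjoint, are ideas from
\cite{LLQR}. Because of Lemma~\ref{lem:near}, we need only an upper bound for
the averages, and such a bound is available for general flows.

Choose the axis so that $V$ is not a Killing field. After a rotation of the
coordinates, we may assume that
\begin{equation}\label{eq:stretch}
 \nabla_{e_2}V\cdot e_2\ne0\quad\text{at the point }e_1 .
\end{equation}

\begin{lemma}[Spreading estimate]\label{lem:spread}
There are $\delta\in(0,1)$, $C>0$ and a smooth function
$\chi:\Sph^2\to[0,1]$ with $\chi(e_1)=1$ such that
\[
 \int_{-\delta}^{\delta}\|\Pi_nU_t(\chi f_\ell)\|^2\dd t\le\frac C\ell
 \qquad\text{whenever }n+\tfrac12\le(1+\delta)\ell .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:spread}.
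\end{proof}

\begin{lemma}\label{lem:many}
There are $W>1$ and $c>0$ such that, for all large $\ell$, the set
\[
 E_\ell=\{n\le2\ell:\ W^{-1}\le\kappa_n/\kappa_\ell\le W\}
\]
has at least $c\ell$ elements.
\end{lemma}

\begin{proof}
Let $E=\{n\in E_\ell:n+\frac12\le(1+\delta)\ell\}$ and $|t|\le\delta$. The
complement of $E$ is covered by
\[
 F_1=\{n:\kappa_n<\kappa_\ell/W\},\quad F_2=\{n:\kappa_n>W\kappa_\ell\},\quad
 F_3=\{n:n+\tfrac12>(1+\delta)\ell\}.
\]
By \eqref{eq:two}, $U_{-t}^*=J_tU_t$ and $J_t=1+O(|t|)$,
\[
 \|\Pi_{F_1}U_tf_\ell\|\le MW^{-1/2},\qquad
 \|\Pi_{F_2}U_tf_\ell\|\le MW^{-1/2}+C|t| .
\]
The second-order operator $U_{-t}\Delta U_t-\Delta$ has coefficients of size
$O(|t|)$. Hence $\|(\Delta+\Lambda_\ell)U_tf_\ell\|\le C|t|\ell^2$. For large
$\ell$ and $n\in F_3$, we have $\Lambda_n-\Lambda_\ell\ge\delta\ell^2$, so
$\|\Pi_{F_3}U_tf_\ell\|\le C|t|/\delta$. Altogether,
\begin{equation}\label{eq:leak}
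 \|(I-\Pi_E)U_tf_\ell\|\le2MW^{-1/2}+C'|t|,
\end{equation}
with $C'$ independent of $\ell$ and $W$.

There are $t_0\in(0,\delta]$ and $c_*>0$ such that, for $|t|\le t_0$ and large
$\ell$, the operator $U_t$ has $L^2$-norm at most $2$ and
\[
 \langle U_tf_\ell,U_t(\chi f_\ell)\rangle
 =\int_{\Sph^2}\chi|f_\ell|^2J_{-t}\ge c_* .
\]
Choose $W$ and decrease $t_0$ so that the right side of \eqref{eq:leak} is at
most $c_*/4$. Splitting the inner product with $\Pi_E$ gives
$c_*\le2\|\Pi_EU_t(\chi f_\ell)\|+c_*/2$. Lemma~\ref{lem:spread} now yields
\[
 2t_0(c_*/4)^2\le\int_{-t_0}^{t_0}\|\Pi_EU_t(\chi f_\ell)\|^2\dd t
 \le C|E|/\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:rigid}]
Put $\phi_j=\log\kappa_j$. By Lemma~\ref{lem:near},
$|\phi_{j+d}-\phi_j|\le b$ for some $b$ and all $j$. Let $\ell$ be large. For
$j\in[\ell,2\ell]$, the set $E_j$ lies in $[0,4\ell]$ and has at least $c\ell$
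elements. Moreover, $E_i$ and $E_j$ are disjoint if
$|\phi_i-\phi_j|>2\log W$. A maximal family of indices separated in this way
therefore has at most $5/c$ members. Hence the values $\phi_j$,
$\ell\le j\le2\ell$, are covered by at most $5/c$ intervals of length
$4\log W$.

Let $\ell\le n\le2\ell$ and $n\equiv\ell\pmod d$. Every number between
$\phi_\ell$ and $\phi_n$ is within distance $b$ of one of the values
$\phi_\ell,\phi_{\ell+d},\dots,\phi_n$. Thus
$|\phi_n-\phi_\ell|\le(5/c)(4\log W+2b)$. The finitely many remaining $\ell$
only affect the constant in $(\mathrm D_d)$.
\end{proof}

\section{Native spaces under the axial deformation}
\label{sec:axial}

We now specialize to $T_\beta$. After settling equality of the native spaces,
we study their intersection when the coefficients decay geometrically or faster.

\subsection{Equality and inclusion}

\begin{corollary}\label{cor:equal}
Let $K$ be admissible and $\beta\ne1$. If $K$ satisfies $(\mathrm D_2)$, then
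$\Ns(K_\beta)=\Ns(K)$. Otherwise, neither space contains the other.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rigid}, it suffices to show that an inclusion implies
equality. Suppose that composition with $T_\beta$ maps $\Ns(K)$ into itself. By
isotropy, so does composition with the normalized maps of $\diag(\beta,1,1)$
and $\diag(1,\beta,1)$. The product of these matrices is $\beta A_{1/\beta}$.
Hence composition with $T_\beta^{-1}$ also maps $\Ns(K)$ into itself. For the
opposite inclusion, replace $\beta$ by $1/\beta$.
\end{proof}

\subsection{Exact decay for deformed polynomials}

The estimate in \cite[Theorem~4.6]{JS} bounds the connection coefficients from
above. At the critical rate, we also need a lower bound and the algebraic
factor.

\begin{proposition}\label{prop:decay}
Let $\gamma\ne1$, and let $h$ be a spherical polynomial of exact degree $k\ge1$
and parity $(-1)^k$. Then
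\[
 \|\Pi_n(h\circ T_\gamma)\|\asymp n^{k/2-1}r_\gamma^n
 \qquad\text{for }n\equiv k\pmod2,
\]
and $\Pi_n(h\circ T_\gamma)=0$ for all other $n$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:decay} shows that
$|B_n^{(k,m)}(\gamma)|\asymp n^{k/2-1}r_\gamma^n$ for $n\equiv k\pmod 2$ and
every $|m|\le k$. Different orders $m$ are orthogonal in \eqref{eq:B}, so the
claim holds for $h\in\Hs_k$. Components of lower degree contribute
$O(n^{k/2-2}r_\gamma^n)$.
\end{proof}

\subsection{An uncertainty principle}

The next theorem shows that this decay characterizes polynomials.

\begin{theorem}[Uncertainty principle of Hardy type]\label{thm:hardy}
Let $0<\gamma_-<1<\gamma_+$, $M\in\R$ and $h\in C(\Sph^2)$. Then
\begin{equation}\label{eq:hardy}
 \|\Pi_n(h\circ T_\gamma)\|=O(n^Mr_\gamma^n)
 \qquad\text{for both }\gamma=\gamma_-\text{ and }\gamma=\gamma_+
\end{equation}
if and only if $h$ is a spherical polynomial of degree at most
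$\max\{0,2M+2\}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:decay}, applied to even and odd parts, it suffices to
show that \eqref{eq:hardy} forces $h$ to be a polynomial. Note that $h$ is
smooth, because $h\circ T_\gamma$ is.

\emph{Step 1: restriction to a great circle.}
Let $\gamma\in\{\gamma_-,\gamma_+\}$, with $a$ and $\Theta$ as in
\eqref{eq:Theta}. Let $\mathcal A$ be the set of continuous $2\pi$-periodic
functions whose $j$-th Fourier coefficient is $O((1+|j|)^Nr_\gamma^{|j|})$ for
some $N$. Convolution of the coefficients shows that $\mathcal A$ is an algebra.
By the binomial series and $|a|=r_\gamma^2$, it contains $e^{i\Theta}$.

Fix $\lambda$, and put $u(\theta)=h(\omega(\theta,\lambda))$. On this great
circle, $\Pi_n(h\circ T_\gamma)$ is a trigonometric polynomial of degree at
most $n$. Hence \eqref{eq:sup} and \eqref{eq:hardy} give
$u\circ\Theta\in\mathcal A$. Write $u=u_0+u_1$ with
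$u_\epsilon(\theta+\pi)=(-1)^\epsilon u_\epsilon(\theta)$. Since $\Theta$
commutes with the shift by $\pi$, each $u_\epsilon\circ\Theta$ lies in
$\mathcal A$.

Fix $\epsilon\in\{0,1\}$, and define $H$ on the unit circle by
$H(e^{2i\theta})=e^{i\epsilon\theta}u_\epsilon(\theta)$. This function does not
depend on $\gamma$. By \eqref{eq:Theta},
\[
 e^{2i\Theta(\theta)}=m_a(e^{2i\theta}),\qquad m_a(w)=\frac{w+a}{1+aw}.
\]
Since $e^{i\epsilon\Theta}(u_\epsilon\circ\Theta)\in\mathcal A$, we obtain
\begin{equation}\label{eq:G}
 G(w):=H(m_a(w))=\sum_{j\in\Z}G_jw^j,\qquad |G_j|\le C(1+|j|)^N|a|^{|j|},
\end{equation}
with an integer $N\ge0$ that depends only on $M$.

\emph{Step 2: continuation to two half-planes.}
Let $H_+$ and $G_+$ be the parts of the Fourier series of $H$ and $G$ with
indices $j\ge0$. The map $m_a$ preserves both the unit disc and its exterior in
the Riemann sphere. Thus $H_+\circ m_a$ has only indices $j\ge0$, and
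$(H-H_+)\circ m_a$ has only indices $j\le0$. It follows that
\[
 H_+=G_+\circ m_a^{-1}+\text{const}
\]
in the unit disc. By \eqref{eq:G}, $G_+$ is holomorphic for $|aw|<1$ and
satisfies $|G_+(w)|\le C(1-|aw|^2)^{-N-1}$ there. For
$w=m_a^{-1}(z)=(z-a)/(1-az)$, we compute
\[
 1-|aw|^2=\frac{(1-a^2)(1+a^2-2a\re z)}{|1-az|^2}.
\]
Hence $H_+$ extends holomorphically to the half-plane $2a\re z<1+a^2$, which
contains the unit disc, and
\begin{equation}\label{eq:growth}
 |H_+(z)|\le C(1+|z|)^{2N+2}\qquad\text{if }a\re z\le0 .
\end{equation}

The values of $a$ for $\gamma_-$ and $\gamma_+$ have opposite signs. The two
half-planes therefore cover $\mathbb C$ and meet in a strip containing the
disc. Thus $H_+$ is entire, and the bound in \eqref{eq:growth} holds for all
$z$. By Liouville's theorem, $H_+$ is a polynomial of degree at most $2N+2$.
Since $m_a(1/w)=1/m_a(w)$, the same argument applies to $H(1/z)$ and controls
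the negative indices. We conclude that $u$ is a trigonometric polynomial whose
degree has a bound $D$ independent of $\lambda$.

\emph{Step 3: return to the sphere.}
For $m\in\Z$, the function
\[
 h_m(\theta)=\frac1{2\pi}\int_0^{2\pi}h(\omega(\theta,\lambda))
 e^{-im\lambda}\dd\lambda
\]
is a trigonometric polynomial of degree at most $D$. Taylor's formula at the
poles, in the coordinates $(s_1,s_2)$, shows that $h_m$ vanishes to order at
least $|m|$ at $0$ and at $\pi$. Hence $h_m=0$ for $|m|>D$, and otherwise
$h_m(\theta)/\sin^{|m|}\theta$ is a trigonometric polynomial. This quotient is
even, because $\omega(-\theta,\lambda)=\omega(\theta,\lambda+\pi)$. It thus
equals $p_m(\cos\theta)$ for a polynomial $p_m$, and
\[
 h(s)=\sum_{m=0}^{D}(s_1+is_2)^mp_m(s_3)
 +\sum_{m=1}^{D}(s_1-is_2)^mp_{-m}(s_3).\qedhere
\]
\end{proof}

The two parameters must lie on opposite sides of $1$. For example,
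$h=Y_{10}\circ T_{1/2}$ is not a polynomial, although it satisfies the bound in
\eqref{eq:hardy} for every $\gamma\ge2$.

If only the geometric rates are kept, the theorem takes the form of a product
inequality. For $f\in C(\Sph^2)$, define
\[
 r(f)=\limsup_{n\to\infty}\|\Pi_nf\|^{1/n},\qquad
 L(f)=\frac{1+r(f)^2}{1-r(f)^2}\in[1,\infty].
\]

\begin{corollary}
For every nonconstant $f\in C(\Sph^2)$ and every $\beta>0$,
\[
 L(f)\,L(f\circ T_\beta)\ge L_\beta .
\]
Equality holds if $f\circ T_\gamma$ is a polynomial for some $\gamma$ between
$1$ and $\beta$.
\end{corollary}

\begin{proof}
Observe that $L(f)<L_\gamma$ is equivalent to $r(f)<r_\gamma$. If the
inequality fails, there is a $\gamma$ strictly between $1$ and $\beta$ with
$L(f)<L_\gamma$ and $L(f\circ T_\beta)<L_{\beta/\gamma}$. Then
$h=f\circ T_\gamma$ satisfies \eqref{eq:hardy} with $M=-1$ and the parameters
$1/\gamma$ and $\beta/\gamma$. So $h$ is constant, a contradiction. The
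statement on equality follows from Proposition~\ref{prop:decay} and
$L_\gamma L_{\beta/\gamma}=L_\beta$.
\end{proof}

\subsection{The intersection of the native spaces}

We can now answer the question from the introduction. The proof allows the
deformation to be applied to a second isotropic kernel.

\begin{theorem}[Common functions]\label{thm:common}
Let $K$ and $K'$ be admissible, with coefficients $\kappa_n$ and $\kappa_n'$.
Let $\beta\ne1$, and let $\gamma$ lie strictly between $1$ and $\beta$. Let $S$
consist of $0$ and all integers $k\ge1$ with
\begin{equation}\label{eq:S}
 \sum_{\substack{n\ge1\\ n\equiv k\ (\mathrm{mod}\ 2)}}n^{k-2}
 \Bigl(\frac{r_\gamma^{2n}}{\kappa_n}
 +\frac{r_{\beta/\gamma}^{2n}}{\kappa_n'}\Bigr)<\infty .
\end{equation}
Then
\begin{equation}\label{eq:common}
 \Ns(K)\cap\Ns(K'_\beta)\supseteq
 \operatorname{span}\{Y_{km}\circ T_\gamma:\ k\in S,\ |m|\le k\}.
\end{equation}
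If $\kappa_n=O(n^Mr_\gamma^{2n})$ and $\kappa_n'=O(n^Mr_{\beta/\gamma}^{2n})$
for some $M$, then $S$ is finite and equality holds in \eqref{eq:common}.
\end{theorem}

\begin{proof}
A function $f=h\circ T_\gamma$ lies in the intersection exactly when
\begin{equation}\label{eq:member}
 h\circ T_\gamma\in\Ns(K)\qquad\text{and}\qquad
 h\circ T_{\gamma/\beta}\in\Ns(K').
\end{equation}
These conditions hold for $h$ if and only if they hold for its even and odd
parts, and they hold for constants. Let $h$ be a polynomial of exact degree
$k\ge1$ and parity $(-1)^k$. Since $r_{\gamma/\beta}=r_{\beta/\gamma}$,
Proposition~\ref{prop:decay} shows that \eqref{eq:member} is equivalent to
\eqref{eq:S}. Moreover, $k\in S$ and $k\ge2$ imply $k-2\in S$. Thus a
polynomial satisfies \eqref{eq:member} exactly when all its harmonic components
have degrees in $S$. In particular, \eqref{eq:common} holds.

Under the additional assumption, \eqref{eq:S} fails for $k\ge M+1$, so $S$ is
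finite. Every $g\in\Ns(K)$ satisfies
$\|\Pi_ng\|\le\kappa_n^{1/2}\|g\|_{\Ns(K)}$, and likewise for $K'$. Hence
\eqref{eq:member} implies \eqref{eq:hardy} with the exponent $M/2$ and the
parameters $\gamma$ and $\gamma/\beta$. These lie on opposite sides of $1$, so
$h$ is a polynomial by Theorem~\ref{thm:hardy}.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $K$ be admissible, let $\beta\ne1$, and set
\[
 q_\beta=\frac{|1-\sqrt\beta|}{1+\sqrt\beta},\qquad
 \mathcal I=\Ns(K)\cap\Ns(K_\beta).
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\limsup_n\kappa_n^{1/n}<q_\beta$, then $\mathcal I$ consists of the
constants.
\item If $\kappa_n\asymp n^\alpha q_\beta^n$ for some $\alpha\in\R$, and
$N=\max\{0,\lceil\alpha\rceil\}$, then
\[
 \mathcal I=\{h\circ T_{\sqrt\beta}:\ h\in\Hs_0\oplus\dots\oplus\Hs_N\},
 \qquad\dim\mathcal I=(N+1)^2 .
\]
\item If $n^Mq_\beta^n=O(\kappa_n)$ for every $M$, and in particular if
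$\liminf_n\kappa_n^{1/n}>q_\beta$, then $\mathcal I$ is dense in $C(\Sph^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:common} with $K'=K$ and $\gamma=\sqrt\beta$, so that
$r_\gamma^2=r_{\beta/\gamma}^2=q_\beta$. In case (i), $S=\{0\}$. In case (ii),
\eqref{eq:S} means $k<\alpha+1$, that is, $k\le\lceil\alpha\rceil$. In case
(iii), $S$ contains every $k\ge0$, and the polynomials composed with $T_\gamma$
are dense in $C(\Sph^2)$.
\end{proof}

\section{Examples and an application}
\label{sec:examples}

We first apply the results to specific kernels and then interpret the threshold
for random fields.

\subsection{Kernels with subexponential decay}

Kernels with $\kappa_\ell\asymp\ell^{-2\tau}(\log\ell)^b$, $\tau>1$, satisfy
$(\mathrm D_1)$. Now take $\kappa_\ell=(1+\ell)^{-4}$ for even $\ell$ and
$\kappa_\ell=(1+\ell)^{-6}$ for odd $\ell$. This native space is preserved by
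exactly those smooth diffeomorphisms that commute with $s\mapsto-s$, among them
all $T_\beta$.

Condition $(\mathrm D_2)$ bounds $\kappa_\ell$ from below by a negative power
of $\ell$. For an admissible $C^\infty$ kernel, the only smooth diffeomorphisms
that preserve the native space are therefore the isometries. For instance, if
$\kappa_\ell=e^{-\sqrt\ell}$ and $\beta\ne1$, then $\Ns(K)$ and $\Ns(K_\beta)$
are not nested, although their intersection is dense in $C(\Sph^2)$.

\subsection{Gaussian and multiquadric kernels}

If $K(s,s')=\psi(s\cdot s')$ with smooth $\psi$, Rodrigues' formula gives
\begin{equation}\label{eq:rod}
 \kappa_\ell=\frac{2\pi}{2^\ell\ell!}\int_{-1}^1
 \psi^{(\ell)}(x)(1-x^2)^\ell\dd x .
\end{equation}
The Gaussian kernel $\exp(-|s-s'|^2/(2\rho^2))$ used in \cite{JS} has
$\psi(x)=e^{(x-1)/\rho^2}$. Hence
$0<\kappa_\ell\le4\pi(2\rho^2)^{-\ell}/\ell!$. For every range $\rho$ and every
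$\beta\ne1$, however close to $1$, the two native spaces share only the
constants. By Theorem~\ref{thm:common}, this remains true if the two kernels
have different ranges.

For the multiquadric family $\psi(x)=(1-2qx+q^2)^{-\nu}$, with $0<q<1$ and
$\nu>0$, formula \eqref{eq:rod} and Laplace's method give
\[
 \kappa_\ell=2\pi q^\ell\frac{(\nu)_\ell}{\ell!}\int_{-1}^1\psi(x)
 \Bigl(1-\frac{(x-q)^2}{1-2qx+q^2}\Bigr)^{\ell}\dd x
 \asymp\ell^{\nu-3/2}q^\ell ,
\]
where $(\nu)_\ell$ is the Pochhammer symbol. The transition therefore occurs at
$L_\beta=((1+q)/(1-q))^2$. For example, let $q=1/3$ and $\nu=5/2$. The
intersection is dense for $1<\beta<4$ and consists of the constants for
$\beta>4$. At $\beta=4$, it is the span of
\[
 1,\qquad\frac{s_1}{\sqrt{1+3s_3^2}},\qquad\frac{s_2}{\sqrt{1+3s_3^2}},\qquad
 \frac{s_3}{\sqrt{1+3s_3^2}} .
\]

\subsection{Separation of two random fields}

Let $Z$ and $Z'$ be independent centred Gaussian fields with covariances $K$
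and $K_\beta$. We observe $Z+Z'$ on the whole sphere without noise. Let
$\widehat Z(s)$ be the conditional expectation of $Z(s)$.

\begin{corollary}
In the three cases of Corollary~\ref{cor:threshold}, respectively, the error
$Z-\widehat Z$ is a random constant, is a random element of $\mathcal I$ whose
covariance has rank $(N+1)^2$, or has a strictly positive definite covariance.
\end{corollary}

\begin{proof}
We use the classical description of parallel sums by intersections; compare
\cite{FW}. Identify $Z(s)$ with $(K(\cdot,s),0)$ and $Z'(s)$ with
$(0,K_\beta(\cdot,s))$ in $\Ns(K)\oplus\Ns(K_\beta)$. The orthogonal complement
of the observations is $\{(f,-f):f\in\mathcal I\}$. The error at $s$ is the
projection $(k_s,-k_s)$ of $(K(\cdot,s),0)$ onto this complement. Thus
\[
 \langle f,k_s\rangle_{\Ns(K)}+\langle f,k_s\rangle_{\Ns(K_\beta)}=f(s),
 \qquad f\in\mathcal I .
\]
The error covariance is therefore the reproducing kernel of $\mathcal I$ for
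the sum of the two inner products. This proves the first two claims. In the
third case, no nontrivial finite combination of point evaluations vanishes on
the dense space $\mathcal I$.
\end{proof}

Below the threshold, every increment $Z(s)-Z(s')$ is thus determined by the
sum. Above the threshold, no increment between distinct points is determined.

\section{Conclusion and outlook}

For admissible kernels, a nontrivial axial deformation preserves the native
space exactly under the doubling condition $(\mathrm D_2)$. Otherwise, each of
the two spaces contains functions that the other lacks. The common functions
remain dense as long as the coefficients decay at a slower geometric rate than
$q_\beta^\ell$. At that rate, with a power factor, only a finite-dimensional
space of polynomials composed with $T_{\sqrt\beta}$ remains. At faster rates,
only the constants remain.

We have not treated kernels with vanishing coefficients, and we have not
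determined the intersection in general when $\kappa_\ell^{1/\ell}$ oscillates
across $q_\beta$. It would also be interesting to know whether a single
inclusion implies equality for every diffeomorphism, as it does for $T_\beta$.
Another question is what replaces the critical case when the three coordinates
are scaled by three different factors.

\begin{thebibliography}{99}\small

\bibitem{BDJ} A.~Bonami, B.~Demange and P.~Jaming. Hermite functions and
uncertainty principles for the Fourier and the windowed Fourier transforms.
\emph{Rev. Mat. Iberoam.} 19 (2003), 23--55.

\bibitem{Colbrook} M.~Colbrook, R.~Moldenhauer, F.~M.~Philipp, M.~Schaller and
K.~Worthmann. Koopman operators on function spaces: invariance, compactness,
and self-adjointness. arXiv:2611.38208, 2026.

\bibitem{DaiXu} F.~Dai and Y.~Xu. The Hardy--Rellich inequality and uncertainty
principle on the sphere. arXiv:1212.3887, 2012.

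\bibitem{FW} P.~A.~Fillmore and J.~P.~Williams. On operator ranges.
\emph{Adv. Math.} 7 (1971), 254--281.

\bibitem{Hardy} G.~H.~Hardy. A theorem concerning Fourier transforms.
\emph{J. London Math. Soc.} 8 (1933), 227--231.

\bibitem{IIS} M.~Ikeda, I.~Ishikawa and Y.~Sawano. Composition operators on
reproducing kernel Hilbert spaces with analytic positive definite functions.
arXiv:1911.11992, 2019.

\bibitem{JS} J.~J\"ager and F.~Stallbauer. A deformation approach to axially
symmetric kernels on the sphere: harmonic coupling and regularity.
arXiv:2609.27419, 2026.

\bibitem{LLQR} P.~Lef\`evre, D.~Li, H.~Queff\'elec and L.~Rodr\'iguez-Piazza.
Characterization of weighted Hardy spaces on which all composition operators
are bounded. arXiv:2312.03482, 2023.

\bibitem{MM} V.~A.~Mikhailets and A.~A.~Murach. Interpolation Hilbert spaces
between Sobolev spaces. arXiv:1106.2049, 2011.

\bibitem{Porcu} E.~Porcu, R.~Senoussi, E.~Mendoza and M.~Bevilacqua. Reduction
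problems and deformation approaches to nonstationary covariance functions over
spheres. \emph{Electron. J. Stat.} 14 (2020), 890--916.

\bibitem{SampsonGuttorp} P.~D.~Sampson and P.~Guttorp. Nonparametric estimation
of nonstationary spatial covariance structure. \emph{J. Amer. Statist. Assoc.}
87 (1992), 108--119.

\bibitem{Schoenberg} I.~J.~Schoenberg. Positive definite functions on spheres.
\emph{Duke Math. J.} 9 (1942), 96--108.

\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society, 1975.

\bibitem{Wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge
University Press, 2005.

\end{thebibliography}

\appendix

\section{Proof of the spreading estimate}
\label{app:spread}

To prove Lemma~\ref{lem:spread}, we write the average as an oscillatory
integral. Away from the diagonal, its phase is not stationary in time and
longitude simultaneously.

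\subsection*{The phase}

Use the coordinates $x=(x_1,x_2)=(\theta,\lambda)$ near $x^0=(\pi/2,0)$, which
represents $e_1$. The metric is Euclidean at $x^0$. Let $d_t(x,y)$ be the
geodesic distance between $\Psi_{-t}(x)$ and $\Psi_{-t}(y)$. Write
$x=y+\varrho\xi$ with $\varrho\ge0$ and $\xi=(\cos\vartheta,\sin\vartheta)$.
Near the diagonal, $d_t^2$ is smooth and vanishes to second order, with
positive definite Hessian in $x-y$. By Taylor's formula,
\[
 d_t(x,y)=\varrho\,g(t,y,\varrho,\xi),\qquad
 g(t,y,0,\xi)=|D\Psi_{-t}(y)\xi|,
\]
where $g$ is positive and smooth up to $\varrho=0$. The vector field
\[
 X=\varrho\,\partial_{x_2}=\xi_2\varrho\,\partial_\varrho
 +\xi_1\partial_\vartheta
\]
is also smooth up to $\varrho=0$, and $X\varrho=\xi_2\varrho$. For a real
parameter $\sigma$, let $\varphi=x_2-y_2+\sigma d_t(x,y)$. Then
$X\varphi=\varrho p_1$ and $\partial_t\varphi=\varrho p_2$, with the smooth
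functions
\[
 p_1=1+\sigma(\xi_2g+Xg),\qquad p_2=\sigma\,\partial_tg .
\]
At $t=\varrho=0$ and $y=x^0$, these reduce to
\[
 p_1=1+\sigma\xi_2,\qquad p_2=-\sigma\,\nabla_\xi V\cdot\xi .
\]
If $|\sigma|\le1$ and $p_1=0$, then $|\sigma|=1$ and $\xi$ is the direction
$\pm e_2$. In that case $p_2\ne0$ by \eqref{eq:stretch}. By compactness, there
is a small $\delta>0$ such that $d_t\le1$ and $p_1^2+p_2^2$ is bounded away
from zero whenever
\[
 |t|,\ \varrho,\ |y-x^0|\le2\delta,\qquad|\sigma|\le1+\delta .
\]
Choose a smooth $\chi:\Sph^2\to[0,1]$ with $\chi(e_1)=1$ and support in
$B=\{|x-x^0|<\delta\}$. Choose a smooth $\eta\ge0$ with support in
$(-2\delta,2\delta)$ and $\eta=1$ on $[-\delta,\delta]$.

\subsection*{Integration by parts}

The Mehler--Dirichlet formula \cite[Section~4.8]{Szego} can be written as
\[
 P_n(\cos\tau)=\frac1\pi\int_{-1}^1e^{i(n+1/2)u\tau}
 \frac{b(\tau,u)}{\sqrt{1-u^2}}\dd u,\qquad
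 b(\tau,u)=\Bigl(\frac{\tau^2(1-u^2)}
 {4\sin\frac{\tau(1+u)}2\sin\frac{\tau(1-u)}2}\Bigr)^{1/2}.
\]
The function $b$ is smooth on $[0,1]\times[-1,1]$. We insert this formula into
the kernel of $\Pi_n$ and change variables by $\Psi_t$. With
$\sigma=(n+\frac12)u/\ell$, we obtain
\begin{equation}\label{eq:osc}
 \int\eta(t)\|\Pi_nU_t(\chi f_\ell)\|^2\dd t
 =\frac{2n+1}{4\pi^2}\int_{-1}^1\frac{I(u)}{\sqrt{1-u^2}}\dd u,
\end{equation}
where
\begin{align*}
 I(u)&=\iiint e^{i\ell\varphi}A\,|f_\ell(x)|\,|f_\ell(y)|\dd t\dd x\dd y,\\
 A&=\eta(t)\chi(x)\chi(y)J_{-t}(x)J_{-t}(y)\,b(d_t(x,y),u)\sin x_1\sin y_1 .
\end{align*}
The assumption on $n$ gives $|\sigma|\le1+\delta$. The amplitude $A$ is smooth
in $(t,y,\varrho,\xi,u)$ and does not depend on $n$ or $\ell$.

Let $\zeta$ be smooth, with $\zeta=0$ on $[0,1]$ and $\zeta=1$ on $[2,\infty)$.
The part $(1-\zeta(\ell\varrho))A$ is bounded and supported in
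$\ell\varrho\le2$. In the part with $\zeta(\ell\varrho)A$, we integrate by
parts three times, using
\[
 e^{i\ell\varphi}=\frac1{i\ell\varrho}\,
 \frac{p_1X+p_2\partial_t}{p_1^2+p_2^2}\,e^{i\ell\varphi}.
\]
The factor $|f_\ell(x)|\,|f_\ell(y)|$ depends on neither $t$ nor $x_2$, so it is
not differentiated. The transpose of $X$ with respect to $\mathrm dx$ is
$-X-\xi_2$. Since $X\varrho=\xi_2\varrho$, the functions
$X^j(\zeta(\ell\varrho))$ and $\varrho X^j(\varrho^{-1})$ are bounded uniformly
in $\ell$ for each $j$. Each integration by parts therefore gains a factor
$O((\ell\varrho)^{-1})$. By Young's inequality and $\|f_\ell\|=1$,
\[
 |I(u)|\le C\iint_{B\times B}
 \frac{|f_\ell(x)|\,|f_\ell(y)|}{(1+\ell|x-y|)^3}\dd x\dd y\le C'\ell^{-2},
\]
uniformly in $u$ and $n$. Since $2n+1\le4\ell$, the lemma follows from
\eqref{eq:osc}. \qed

\section{Proof of the exact decay rate}
\label{app:decay}

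Here we prove the estimate used in Proposition~\ref{prop:decay}. We apply
Darboux's method to a sine expansion and then pass to associated Legendre
functions. Fix $k\ge1$, $\mu=|m|\le k$ and $\gamma\ne1$, and let $a$ be as in
\eqref{eq:Theta}.

\subsection*{Sine coefficients}

Write $P_k^\mu(x)=(1-x^2)^{\mu/2}\sum_p\alpha_px^{k-\mu-2p}$, where
$0\le2p\le k-\mu$ and $\alpha_0\ne0$. With $w=e^{2i\theta}$, set
\[
 Q=\sin^2\theta+\gamma^2\cos^2\theta=\tfrac14(1+\gamma)^2(1+aw)(1+a/w).
\]
Since $\cos\Theta=\gamma Q^{-1/2}\cos\theta$ and
$\sin\Theta=Q^{-1/2}\sin\theta$, definition \eqref{eq:B} gives
\begin{equation}\label{eq:Bint}
 B_n^{(k,m)}(\gamma)=2\pi N_{k\mu}N_{n\mu}
 \int_0^\pi F(\theta)\sin^\mu\theta\,P_n^\mu(\cos\theta)\dd\theta,
\end{equation}
where
\[
 F(\theta)=Q^{-k/2}\sin\theta\sum_p\alpha_p(\gamma\cos\theta)^{k-\mu-2p}Q^p .
\]
Let $\epsilon\in\{0,1\}$ have the parity of $k-\mu+1$. Then
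\[
 F(\theta)=e^{i\epsilon\theta}(1+aw)^{-k/2}G(w),
\]
where $G(w)=\sum_{p\in\Z}G_pw^p$ is a Laurent polynomial times
$(1+a/w)^{-k/2}$. In particular, $G$ is holomorphic for $|w|>|a|$. The point
$w=-1/a$ corresponds to a complex $\theta$ with $Q=0$. Neither $\sin\theta$ nor
$\cos\theta$ vanishes there, and only the term with $\alpha_0$ survives. Hence
$G(-1/a)\ne0$.

By the binomial series, as $j\to\infty$,
\[
 \widehat F(2j+\epsilon)
 =\sum_{p\le j}G_p\frac{(k/2)_{j-p}}{(j-p)!}(-a)^{j-p}
 \sim\frac{G(-1/a)}{\Gamma(k/2)}\,j^{k/2-1}(-a)^j .
\]
Dominated convergence applies because
$(k/2)_{j-p}/(j-p)!\le Cj^{k/2-1}(1+|p|)^{|k/2-1|}$, while $G_p|a|^{-p}$ decays
geometrically as $|p|\to\infty$. Since $F$ is odd, its sine coefficients are
$b_j=\int_0^\pi F(\theta)\sin(j\theta)\dd\theta=i\pi\widehat F(j)$. For
$j\to\infty$ with $j\equiv\epsilon\pmod2$, and for $p\ge0$, we obtain
\begin{equation}\label{eq:b}
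 |b_j|\asymp j^{k/2-1}r_\gamma^j,\qquad
 \frac{b_{j+2p}}{b_j}\to(-a)^p,\qquad
 \Bigl|\frac{b_{j+2p}}{b_j}\Bigr|\le C(1+p)^{k/2}|a|^p .
\end{equation}

\subsection*{Passage to associated Legendre functions}

The Fourier sine series of the Gegenbauer polynomials
\cite[Eq.~(4.9.22)]{Szego}, with parameter $\mu+\frac12$ and degree $n-\mu$,
states that on $(0,\pi)$
\[
 \sin^\mu\theta\,P_n^\mu(\cos\theta)
 =C_\mu\frac{\Gamma(n+\mu+1)}{\Gamma(n+\frac32)}
 \sum_{p\ge0}\frac{(\frac12-\mu)_p}{p!}\,
 \frac{(n-\mu+1)_p}{(n+\frac32)_p}\sin\bigl((n-\mu+1+2p)\theta\bigr),
\]
where $C_\mu\ne0$ depends only on $\mu$. We insert this series into
\eqref{eq:Bint}, using Parseval's identity. Since
$N_{n\mu}\asymp n^{1/2-\mu}$ and the quotient of Gamma functions is of order
$n^{\mu-1/2}$,
\[
 B_n^{(k,m)}(\gamma)=C_n'\sum_{p\ge0}\frac{(\frac12-\mu)_p}{p!}\,
 \frac{(n-\mu+1)_p}{(n+\frac32)_p}\,b_{n-\mu+1+2p},\qquad|C_n'|\asymp1 .
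\]
For $n\equiv k\pmod2$, the index $n-\mu+1$ has the parity of $\epsilon$. The
second fraction in the sum lies in $[0,1]$ and tends to $1$. By \eqref{eq:b}
and dominated convergence, the sum divided by $b_{n-\mu+1}$ tends to
\[
 \sum_{p\ge0}\frac{(\frac12-\mu)_p}{p!}(-a)^p=(1+a)^{\mu-1/2}\ne0 .
\]
Therefore $|B_n^{(k,m)}(\gamma)|\asymp|b_{n-\mu+1}|\asymp n^{k/2-1}r_\gamma^n$
for $n\equiv k\pmod 2$. \qed

\end{document}
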